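# Single-Price Network Resource Allocation: Efficiency 5/6 for Affine Marginal Costs and Tight Logarithmic Bounds for Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study network mechanisms in which users choose rates on paths and each link posts one unit price, common to all of its users. Johari and Tsitsiklis proved that marginal cost pricing retains 2/3 of the maximal surplus at every pure Nash equilibrium when marginal costs are affine. Chen and Zhang raised this fraction to about 0.686 with a different price. We raise it to 5/6 by letting a link's price depend on the concentration of its traffic. We also show that no continuous price rule with convex, differentiable payments guarantees 0.848 for all numbers of users. For differentiable convex costs with unbounded marginal cost, and $N$ users, the best worst-case ratio of maximal to equilibrium surplus among such rules lies between $\frac14\ln N$ and $\frac14\ln N+3$. Our rules apply to every network, cover costs, and admit equilibria. They require links to observe individual rates, and they give up exact efficiency for price-taking users.

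**Index Terms**—Congestion pricing, Cournot games, mechanism design, price of anarchy.

## I. INTRODUCTION

Johari and Tsitsiklis [1] proposed a simple market for network capacity. Each user selects a rate on each of her paths, and each link sets a unit price equal to its marginal cost. The mechanism is scalable because users deal with paths and need not know the links. When marginal costs are affine, every Nash equilibrium attains at least 2/3 of the maximal aggregate surplus, and this bound is tight. Their paper closes by asking for a scalable mechanism whose guarantee does not depend on the form of the costs.

Two later papers are closest to ours. Chen and Zhang [2] optimized the price over an axiomatically defined class. For affine marginal costs, the best guarantee in their class is $4(3-2\sqrt2)\approx0.686$. To our knowledge, this is the best previous guarantee for a mechanism with rates as strategies and one price per link. Harks and Miller [3] analyzed marginal cost pricing and other standard methods for broader classes of costs. For such costs, the efficiency of marginal cost pricing with $N$ users can fall to order $1/\sqrt N$; we recall an example in Section III.

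Other work changes the format of the market. If users may pay different unit prices, charging each her incremental cost aligns her payoff with aggregate surplus (see [3]), and serial cost sharing has a logarithmic guarantee under budget balance [4]. For a single resource in fixed supply, proportional bidding guarantees 3/4 [5], and Caragiannis, Fotakis, and Skoulakis [6] recently approached full efficiency with a uniform price. In these last two mechanisms users submit bids, and a user's rate depends on the bids of the others.

We keep the format of [1]: a user receives the rates she requests, and everyone on a link pays the same unit price. Our one change is to let that price depend on how the link's traffic is divided among its users. We obtain two groups of results, within the class of continuous price rules whose payments are convex and differentiable in the payer's rate.

1. *Affine marginal costs.* An explicit price, computed from the sum of the rates and the sum of their squares, guarantees 5/6. This halves the efficiency loss in [1]. No rule guarantees more than $(23+\sqrt{17})/32\approx0.8476$ for all $N$.
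2. *Continuous, nondecreasing, unbounded marginal costs.* For every such cost there is a rule that guarantees $1/(\frac14\ln N+3)$. In the worst case over costs, the denominator is optimal up to the additive 3. For polynomial marginal costs of degree $d$ with nonnegative coefficients, the optimal denominator, uniformly in $N$, is $\frac14\ln d+O(\ln\ln d)$.

The second group answers the question of [1] within this class. A guarantee independent of the costs exists, but it cannot also be independent of the number of users.

Any improvement in this format must give up exact efficiency for price takers, since only marginal cost pricing has that property. We return to this point after Theorem 3.

Section II sets up the single-link model and treats affine marginal costs. Section III treats general costs. Section IV extends the guarantees to networks.

## II. A SINGLE LINK

Suppose that $N$ users share a link. User $n$ chooses a rate $x_n\ge0$, and we write $q=\sum_nx_n$.

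*Assumption 1:* Each utility $U_n$ is concave, nondecreasing, and continuously differentiable on $[0,\infty)$, with $U_n(0)\ge0$.

*Assumption 2:* The cost is $C(q)=\int_0^qp(z)\,dz$, where $p$ is continuous, nonnegative, nondecreasing, and unbounded.

Unlike [1], we do not assume that $p$ is convex or differentiable. The *aggregate surplus* is $\sum_nU_n(x_n)-C(q)$. It attains its maximum because $C$ grows superlinearly.

A *price rule* is a continuous function $\mu:\mathbb R_+^N\to\mathbb R_+$ such that each payment $x_n\mu(x)$ is convex and differentiable in $x_n$. The rule may depend on $C$ and $N$, but not on the utilities. Convexity makes each user's problem concave, as it is in [1]; a similar requirement is imposed in [7]. The rule *covers costs* if $q\mu(x)\ge C(q)$ for all $x$.

User $n$ anticipates her effect on the price, and her payoff is
$$Q_n(x)=U_n(x_n)-x_n\mu(x).$$
Throughout, Nash equilibria are in pure strategies. A rule *guarantees* $\rho\in(0,1]$ if, for all utilities satisfying Assumption 1, the surplus at every Nash equilibrium is at least $\rho$ times the maximum.

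*Proposition 1:* Under Assumptions 1 and 2, a price rule that covers costs admits a Nash equilibrium.

*Proof:* Since $C(z)/z$ is nondecreasing, user $n$ pays at least $C(x_n)$. Hence there is a $B$, independent of the others' rates, such that every rate above $B$ is worse for her than rate zero. Restrict all strategies to $[0,B]$. By Rosen's theorem [8], a game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a Nash equilibrium. That equilibrium is also one of the unrestricted game. $\square$

Define the marginal payments and three associated quantities by
$$m_n(x)=\frac{\partial\,(x_n\mu(x))}{\partial x_n},\qquad M(x)=\max_nm_n(x),$$
$$V(x)=\sum_nx_nm_n(x)-C(q),\qquad C^*(\alpha)=\max_{z\ge0}\,[\alpha z-C(z)].$$
Convexity gives $m_n\ge\mu$, with equality when $x_n=0$. On the open orthant, $m_n$ is both an infimum and a supremum of continuous difference quotients. Thus $m_n$ is continuous there, and $\mu$ is continuously differentiable there.

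The next lemma is the reduction to linear utilities from [1], stated for an arbitrary price rule. A related variational bound appears in [3].

*Lemma 2:* Under Assumption 2, a price rule guarantees $\rho$ if and only if
$$V(x)\ge\rho\,C^*(M(x))\quad\text{for all }x\ge0.\tag{1}$$

*Proof:* Any $x$ is a Nash equilibrium for the linear utilities with slopes $m_n(x)$. Its surplus is then $V(x)$, and the maximal surplus is $C^*(M(x))$. So (1) is necessary.

Conversely, let $x$ be an equilibrium. By the first-order conditions, $x_n$ maximizes $U_n(z)-m_n(x)z$ over $z\ge0$. The maximum value $S_n$ is at least $U_n(0)\ge0$. The equilibrium surplus equals $\sum_nS_n+V(x)$, while no allocation has surplus above $\sum_nS_n+C^*(M(x))$. So (1) is sufficient. $\square$

Now let $p(q)=aq+b$. For $x\ne0$, define the *concentration* $t=\|x\|_2/q\in(0,1]$, whose square is the Herfindahl index of the traffic. Set $\mu(0)=b$ and
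$$\mu(x)=b+aq\,f(t),\qquad f(t)=\begin{cases}\frac32-\frac98t,&t\le\frac79,\\[2pt] \frac12+\frac{81}{32}(1-t)^2,&t\ge\frac79.\end{cases}\tag{2}$$
The function $f$ is convex, nonincreasing, and continuously differentiable on $[0,1]$. Because $f$ decreases, a large user has less influence on the price and less reason to withhold demand. The quadratic piece keeps the price from falling below average cost.

*Theorem 3:* Suppose that $p(q)=aq+b$ with $a>0$ and $b\ge0$. For every $N$, (2) is a price rule that covers costs and guarantees 5/6. For this rule, the constant 5/6 is tight as $N\to\infty$.

*Proof:* We first check that (2) is a price rule. We then reduce (1) to an inequality in two variables, verify that inequality, and give a tight example.

*Step 1: Convexity of payments.* The function $\mu$ is continuous, and it covers costs because $f\ge1/2$. Subtracting $b$ from all prices and dividing by $a$, we may assume that $a=1$ and $b=0$. For $x\ne0$, put
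$$\theta_n=\frac{x_n}{\|x\|_2},\qquad\beta=-f'(t),\qquad\lambda=f(t)-(1-t)\beta.$$
On the first piece of $f$, we have $\beta=9/8$ and $\lambda=3/8$. On the second, $\lambda=\frac12-\frac{81}{32}(1-t)^2$. On both,
$$0\le\beta\le\tfrac98,\qquad\lambda\ge\tfrac38\ge\tfrac13\beta.\tag{3}$$
Differentiation gives
$$\partial_n\mu=\lambda+\beta(1-\theta_n),\qquad \partial_n^2\mu=\frac{f''(t)(\theta_n-t)^2}{q}-\frac{\beta(1-\theta_n^2)}{\|x\|_2}.$$
The second formula holds when $t\ne7/9$, which excludes at most two values of $x_n$ when the other rates are fixed. Elsewhere,
$$\partial_nm_n=2\partial_n\mu+x_n\partial_n^2\mu\ge2\lambda+\beta(1-\theta_n)(2-\theta_n-\theta_n^2)>0.$$
Since $m_n$ is continuous in $x_n$, the payment is convex.

*Step 2: Reduction to two variables.* Inequality (1) is trivial at $x=0$. By homogeneity we may take $q=1$, so that $x_n=t\theta_n$ and $\sum_n\theta_n^2=1$. We must show that
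$$\Gamma:=2\sum_nx_nm_n-1-\tfrac56M^2\ge0.$$
Put $M_0=f+t\lambda$ and $\varepsilon=1-\sum_n\theta_n^3\ge0$. Then
$$m_n=M_0+t(1-\theta_n)(\beta\theta_n-\lambda),\qquad \sum_nx_nm_n=f+t^2\lambda+t^2\beta\varepsilon.\tag{4}$$
By (3), $0\le M\le M_0+tD$, where
$$D=\beta\max_n\big[(1-\theta_n)(\theta_n-\tfrac13)\big]_+\le\frac\beta9\le\frac18.$$

We claim that $\beta\varepsilon\ge\frac94D$. Fix $n$ and write $\theta=\theta_n$. Since
$$\sum_{k\ne n}\theta_k^3\le(1-\theta^2)^{3/2}\le(1-\theta^2)(1-\theta^2/2),$$
we have $\varepsilon\ge(1-\theta)\theta^2(3+\theta)/2$. Moreover,
$$\frac{\theta^2(3+\theta)}2-\frac94\Big(\theta-\frac13\Big)=\frac{(2\theta-1)^2(\theta+1)+(12\theta^2-15\theta+5)}8>0,$$
because the last quadratic has negative discriminant. This proves the claim.

Using the claim and $D\le1/8$, we obtain
$$\Gamma\ge\Gamma_0+tD\Big(\frac{211}{48}t-\frac53M_0\Big),\qquad \Gamma_0:=2(f+t^2\lambda)-1-\frac56M_0^2.\tag{5}$$

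*Step 3: Verification.* Suppose that $t\le7/9$. Then $M_0=\frac32-\frac34t$, and the lower bound in (5) equals
$$\frac{(2-3t)^2}{32}+\frac{Dt(271t-120)}{48}.$$
This is affine in $D$ and nonnegative at $D=0$. At $D=1/8$ it equals $(379t^2-264t+48)/384$, which is positive because $264^2=69696<72768=4\cdot379\cdot48$.

Suppose instead that $t\ge7/9$. Let $s=1-t\in[0,2/9]$ and $w=s\lambda=\frac s2-\frac{81}{32}s^3$. Here $f+\lambda=1$, so $M_0=1-w\le1$ and the parenthesis in (5) is positive. It remains to bound
$$\Gamma_0=\tfrac16-\tfrac73w+2sw-\tfrac56w^2.$$
As a function of $s$, $w$ is concave, with value $1/12$ and slope $1/8$ at $s=2/9$. Hence $0\le w\le1/12$ and $s\ge8w-4/9$. Therefore
$$\Gamma_0\ge\tfrac16-\tfrac{29}9w+\tfrac{91}6w^2.$$
The right side decreases on $[0,1/12]$ and equals $1/288$ at $w=1/12$. Thus $\Gamma\ge0$ in both cases, and Lemma 2 gives the guarantee.

*Step 4: Tightness.* Let $x_1=2/3$, and let the other users share a total rate of $1/3$ equally. As $N\to\infty$, we have $t\to2/3$, $m_1\to1$, and $m_n\to3/4$ for $n\ge2$. Thus $V\to5/12$ and $C^*(M)\to1/2$. By Lemma 2, no larger constant holds for all $N$. $\square$

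We comment on price-taking users. Any positive vector $x$ is a competitive equilibrium when $U_n'(x_n)=\mu(x)$ for all $n$, and it is efficient only if $\mu(x)=p(q)$. So marginal cost pricing is the only rule that is always efficient for price takers. Under (2), the argument of Lemma 2, with $\mu$ in place of $m_n$, shows that a nonzero competitive equilibrium retains a fraction $(2f-1)/f^2$ of the maximal surplus. This fraction is at least 8/9 when $t\le2/3$, but it vanishes at $t=1$.

Next we show that little room remains above 5/6. The rule need not be symmetric or homogeneous, and it need not cover costs.

*Theorem 4:* Suppose that $p(q)=aq+b$ with $a>0$ and $b\ge0$. Let $\rho^*=(23+\sqrt{17})/32$ and $\eta>0$. For all sufficiently large $N$, no price rule guarantees $\rho^*+\eta$.

*Proof:* We derive a differential inequality for the payment of one large user facing many small ones, and compare it with an exact solution.

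Let $\kappa=(\sqrt{17}-1)/8$, so that $4\kappa^2+\kappa=1$ and $\rho^*=1-\kappa^2$. Comparing coefficients shows that
$$Y_0(r)=\frac r{1-\kappa}+\frac{r^2}{2(1+\kappa)}$$
satisfies
$$rY_0'+\frac{Y_0}r-\frac{(1+r)^2}2=\frac{\rho^*}2(Y_0')^2.\tag{6}$$
Let $W(r)=\rho^*Y_0'(r)-r=1+\kappa-\kappa r$, and let $\bar r=(1+\kappa)/\kappa$ be its zero.

Suppose that $\mu$ guarantees $\rho=\rho^*+\eta$. After replacing $\mu$ by $(\mu-b)/a$, condition (1) reads
$$\sum_nx_nm_n-\frac{q^2}2\ge\frac\rho2\,(M_+)^2.\tag{7}$$
The sum is at most $qM$. For $x\ne0$ it follows that $q/2\le M\le3q$, and hence $-b/a\le\mu\le m_n\le3q$.

Put $K=N-1$ and consider
$$x=s\,(r,1/K,\ldots,1/K),\qquad0<r\le\bar r,\quad1\le s\le e.$$
On these profiles, $\mu$ and all $m_n$ are bounded independently of $N$ and of the rule. Let $\Phi(r,s)=\mu(x)/s$. Then $m_1=s\,\partial_r(r\Phi)$ and $\sum_n(m_n-\mu)=s\,\partial_s(s\Phi)$. Consequently,
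$$\frac1{s^2}\sum_nx_nm_n=r\,\partial_r(r\Phi)+\Phi+\frac1K\Big(s\,\partial_s\Phi+\Phi-\frac{m_1-\mu}s\Big).\tag{8}$$
Since $M\ge m_1$, $M\ge s/2$, and $Y_0'>0$, we also have
$$\frac{\rho M^2}{2s^2}\ge\rho^*\Big(Y_0'\,\partial_r(r\Phi)-\frac{(Y_0')^2}2\Big)+\frac\eta8.\tag{9}$$

Divide (7) by $s^2$, substitute (8) and (9), and integrate against the probability measure $ds/s$ on $[1,e]$. The last term of (8) contributes $O(1/K)$ uniformly in $r$, because $\int_1^e\partial_s\Phi\,ds=\Phi(r,e)-\Phi(r,1)$ is bounded. Define
$$Z(r)=r\int_1^e\Phi(r,s)\,\frac{ds}s-Y_0(r).$$
Subtracting (6) gives, for large $N$,
$$\frac Zr-WZ'\ge\frac\eta8-O(1/K)>0\quad\text{on }(0,\bar r].\tag{10}$$
At $r=\bar r$, this implies $Z(\bar r)>0$.

On $(0,\bar r)$, the function $E=(W/r)^{1/(1+\kappa)}$ satisfies $E'=-E/(rW)$. So (10) implies that $ZE$ is strictly decreasing. Since $Z(r)=O(r)$, we have $ZE\to0$ as $r\to0$. Thus $Z<0$ on $(0,\bar r)$, which contradicts $Z(\bar r)>0$. $\square$

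## III. A SINGLE LINK WITH GENERAL COSTS

Steep costs make marginal cost pricing inefficient. Take $N\ge2$ and $C(q)=q^{N+1}$. Let $x_1=1/\sqrt N$, and let the others share the rate $1-x_1$ equally. Then $m_n=(N+1)(1+Nx_n)$, so $V\le3(N+1)$ and $C^*(M)\ge M-1\ge(N+1)\sqrt N$. By Lemma 2, the guarantee is at most $3/\sqrt N$.

Our rule instead charges the average cost at an inflated load. The inflated load is designed so that the users with the greatest influence on it carry a substantial part of the traffic.

*Theorem 5:* Suppose that Assumption 2 holds, and let $N\ge1$.

(a) There is a price rule that covers costs and guarantees $1/(\frac14\ln N+3)$.

(b) Suppose also that $p$ is a polynomial with nonnegative coefficients and degree at most $d$, where $d\ge2$. Then there is a price rule that covers costs and guarantees
$$\Big[\Big(\tfrac14\ln(d\ln d)+3\Big)\Big(1+\frac2{\ln d}\Big)\Big]^{-1}.$$

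*Proof:* We first construct a measure of load that does not depend on $C$. We then define the price and verify (1).

*Lemma 6:* Let $T\ge1$ and $R=\frac14\ln T+2$. Put $\tau=0$ if $N\le T$, and $\tau=1/T$ otherwise. There is a continuous, nondecreasing function $g$ on $\mathbb R_+^N$, homogeneous of degree one, with the following properties.

1. For all $x$, $g(x)\le q\le Rg(x)$.
2. On the vectors with any fixed nonempty support, $\ln g$ is a smooth convex function of the logarithms of the positive rates.
3. For $x\ne0$, let $\sigma_n=\partial\ln g/\partial\ln x_n$, with $\sigma_n=0$ if $x_n=0$. Then
$$\sum_nx_n\sigma_n\ge\big(\max_n\sigma_n-\tau\big)\,g(x).\tag{11}$$

*Proof of Lemma:* Define
$$\varphi(y)=\begin{cases}4y/(1+y),&0\le y\le1,\\2+\ln y,&y\ge1,\end{cases}\qquad \omega(y)=y\varphi'(y).$$
Thus $\omega(y)=4y/(1+y)^2$ on $[0,1]$, and $\omega(y)=1$ afterwards. Since $\omega$ is continuous and nondecreasing, $\varphi(e^z)$ is convex and differentiable in $z$. We also have $\varphi(y)\le4y$ and
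$$y\,\omega(y)\ge\varphi(y)-\omega(y).\tag{12}$$
Indeed, (12) is an equality on $[0,1]$, and it reads $y\ge1+\ln y$ afterwards.

Let $\ell(t)=t(4+\ln(T/t))$, so that $t\ell'(t)=\ell(t)-t$. Let $\mathcal K$ be the set of $x\ge0$ satisfying
$$\prod_{n\in S}x_n\le|S|^{-|S|}\quad\text{for all nonempty }S\subseteq\{1,\ldots,N\},\tag{13}$$
$$\sum_n\varphi(tx_n)\le\ell(t)\quad\text{for all }t\in(0,T].\tag{14}$$

Every $x$ with $q\le1$ belongs to $\mathcal K$, by the arithmetic–geometric mean inequality and $\varphi(y)\le4y$. Conversely, if $x\in\mathcal K$, then (13) shows that its $k$th largest coordinate is at most $1/k$. Using (14) at $t=1$, we get
$$q=\sum_n\frac{x_n}{1+x_n}+\sum_n\frac{x_n^2}{1+x_n}\le\frac{\ell(1)}4+\sum_{k=1}^N\frac1{k(k+1)}=:R_0<R.$$
Set $g_0(0)=0$ and $g_0(x)=\min\{c>0:x/c\in\mathcal K\}$ for $x\ne0$. This function is nondecreasing and homogeneous, and $g_0\le q\le R_0g_0$.

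On a bounded set of $x$, (14) holds strictly for all sufficiently small $t$, since $\ell(t)/t\to\infty$. So only a compact family of constraints matters. Also, shrinking a point of $\mathcal K$ by a factor less than one makes every constraint strict. It follows that $g_0$ is continuous, and that some constraint is tight whenever $g_0(x)=1$.

Fix a support, and use the coordinates $z_n=\ln x_n$ on it. The constraints define a convex set of vectors $z$, and $\ln g_0$ is the least $c$ for which $z-c\mathbf1$ lies in that set. Hence $\ln g_0$ is convex in $z$.

We now prove (11) for $g_0$ at every point where $\ln g_0$ has a gradient $\sigma^0$. By homogeneity, assume that $g_0(x)=1$. Write a tight constraint as $\Psi(z)\le0$, taking logarithms in the case of (13), and let $v=\nabla\Psi(z)$. Then $0\le v_n\le1$ and $v\ne0$. The function $z'\mapsto\Psi(z'-\ln g_0(e^{z'})\mathbf1)$ is maximized at $z$, so
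$$\sigma^0_n=v_n\Big/\sum_kv_k.$$
There are three cases.

* The constraint is (13). Then $v$ is the indicator of $S$, and the arithmetic–geometric mean inequality gives $\sum_nx_nv_n\ge1$.
* The constraint is (14) with $t<T$. Then $v_n=\omega(tx_n)$, and stationarity in $t$ gives $\sum_nv_n=\ell(t)-t$. Summing (12) at $y=tx_n$ gives $t\sum_nx_nv_n\ge t$.
* The constraint is (14) with $t=T$. The one-sided condition in $t$ gives $\sum_nv_n\ge T\ell'(T)=3T$. This forces $N>T$ and $\max_n\sigma_n^0\le\tau$.

In the first two cases, $\sum_nx_n\sigma_n^0\ge1/\sum_nv_n\ge\max_n\sigma_n^0$. In the third, the right side of (11) is nonpositive. So (11) holds for $g_0$ almost everywhere on each support.

It remains to smooth $g_0$. Choose $\delta>0$ with $e^{4\delta}R_0\le R$. Let $\zeta_1,\ldots,\zeta_N$ be independent, with a common smooth density supported in $[-\delta,\delta]$. Write $\tilde x_n=x_ne^{\zeta_n}$, and define $g(0)=0$ and
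$$\ln g(x)=-3\delta+\mathbb E\ln g_0(\tilde x).$$
This function is continuous, nondecreasing, and homogeneous. We have $e^{-4\delta}g_0\le g\le e^{-2\delta}g_0$, which gives property 1. On each support, $\ln g$ is a convolution of a convex function with a smooth density. This gives property 2, and $\sigma_n(x)=\mathbb E\,\sigma_n^0(\tilde x)$. Finally, for every $k$,
$$\sum_nx_n\sigma_n\ge e^{-\delta}\,\mathbb E\big[g_0(\tilde x)\,(\sigma_k^0(\tilde x)-\tau)_+\big]\ge e^{-2\delta}g_0(x)(\sigma_k-\tau)_+\ge g(x)(\sigma_k-\tau).$$
This proves the lemma. $\square$

Returning to the theorem, put
$$\rho=\frac1{R+1},\qquad G(x)=\frac{g(x)}\rho,\qquad A(z)=\frac{C(z)}z,\qquad\mu(x)=A(G(x)),$$
with $A(0)=p(0)$. The function $\mu$ is continuous, and (1) is trivial at $x=0$. For $x\ne0$, property 1 gives
$$\rho\le q/G\le1-\rho.\tag{15}$$
In particular $G\ge q$, so $\mu$ covers costs.

Differentiating the payment gives
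$$m_n=(1-\sigma_n)A(G)+\sigma_n\,p(G).\tag{16}$$
By monotonicity and homogeneity of $g$, the $\sigma_n$ are nonnegative and sum to one. Both $G$ and $\sigma_n$ are nondecreasing in $x_n$, the latter by property 2. Since $A$ and $p$ are nondecreasing and $p\ge A$, (16) is nondecreasing in $x_n$. Hence $\mu$ is a price rule.

Fix $x\ne0$, and let $\Delta(z)=\mu(x)z-C(z)$. This function is concave and vanishes at $0$ and $G$. Its maximum over $z\ge0$ is $C^*(\mu)$, and it is attained in $[0,G]$. By concavity and (15),
$$\Delta(q)\ge\min\{q/G,\,1-q/G\}\,C^*(\mu)\ge\rho\,C^*(\mu).$$
Let $\sigma=\max_n\sigma_n$ and $L=G\,(p(G)-\mu)=C^*(p(G))$. By (11) and (16),
$$\begin{aligned}V&=\Delta(q)+(p(G)-\mu)\sum_nx_n\sigma_n\\&\ge\rho\,C^*(\mu)+\rho(\sigma-\tau)L\\&\ge\rho\,C^*(M)-\rho\tau L.\end{aligned}\tag{17}$$
The last step uses $M=(1-\sigma)\mu+\sigma p(G)$ and the convexity and nonnegativity of $C^*$. Taking $T=N$ gives $\tau=0$ and proves (a).

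For (b), write $A(z)=\sum_{i=0}^dc_iz^i$ with $c_i\ge0$, and let $B=\sum_{i\ge1}c_iG^i$. Then $L\le dGB$. By the first line of (17) and by (15),
$$V\ge\Delta(q)=q\,(A(G)-A(q))\ge q(1-q/G)B\ge\rho(1-\rho)GB\ge\frac{\rho L}{2d}.$$
Together with (17), this gives $(1+2d\tau)V\ge\rho\,C^*(M)$. Taking $T=d\ln d$ proves (b). $\square$

Neither the logarithm nor its coefficient can be improved. Write $H_N=\sum_{k=1}^N1/k$.

*Theorem 7:* Suppose that $C(q)=q^{d+1}$ with $d\ge1$. If a price rule for $N$ users guarantees $\rho$, then
$$\frac1\rho\ge\frac{H_N}4\,e^{-3N/(d+1)}.$$

*Proof:* We follow a curve of rate vectors along which too strong a guarantee would force the price below zero. The quantity that we track is the price times the product of the rates, in analogy with the ordinal potential for Cournot games of Monderer and Shapley [9].

Write $x=\rho\xi$. For any probability vector $u$, we have $C^*(M)\ge M-1\ge\sum_nu_nm_n-1$. Thus (1) and $\rho\le1$ imply
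$$\sum_n(u_n-\xi_n)m_n\le1-q^{d+1}.\tag{18}$$
Let $\Pi=\prod_n\xi_n$, so that $\partial(\Pi\mu)/\partial\ln\xi_n=\Pi m_n$. Along a positive solution of $\dot\xi_n=\xi_n(u_n-\xi_n)$, we obtain
$$\frac{d}{dt}(\Pi\mu)\le\Pi\,(1-q^{d+1}),\qquad\dot\Pi\le\Pi.\tag{19}$$

Start from $\xi_n=1/(2N)$ for all $n$, where $\Pi=\Pi_0:=(2N)^{-N}$. Applying (18) with $u$ uniform, and using $m_n\ge\mu$, shows that $\mu\le2$ initially.

Now run phases $k=N,N-1,\ldots,1$, each of duration 2. In phase $k$, let $u$ be uniform on users $1,\ldots,k$. The reciprocals $v_n=1/\xi_n$ satisfy $\dot v_n=1-u_nv_n$, so they remain positive and finite.

We claim that users $1,\ldots,k$ enter phase $k$ with $v_n\le2k+2$. This holds for $k=N$. If it holds for $k$, then it persists during phase $k$, and at the end of that phase
$$v_n\le k+(k+2)e^{-2/k}\le2k.$$
The claim follows by induction. After phase $k$, the value $v_k$ grows at unit speed for time $2(k-1)$. Thus, throughout the last phase, $v_k\le4k$ for every $k$. During that phase,
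$$q\ge\rho H_N/4,\qquad\Pi\ge(4N)^{-N}=2^{-N}\Pi_0.$$

Integrate (19) over $[0,2N]$, using $\Pi(t)\le\Pi_0e^t$. The final price is nonnegative, so
$$0\le2+(e^{2N}-1)-2^{1-N}(\rho H_N/4)^{d+1}.$$
Hence $(\rho H_N/4)^{d+1}\le2^Ne^{2N}\le e^{3N}$, as required. $\square$

Let $\rho_N$ be the supremum of the fractions that can be guaranteed with $N$ users for every cost satisfying Assumption 2. Theorem 5(a), together with Theorem 7 as $d\to\infty$, gives
$$\tfrac14\ln N\le\tfrac14H_N\le1/\rho_N\le\tfrac14\ln N+3.$$

For polynomial marginal costs, apply Theorem 7 with $N=\lceil d/\ln d\rceil$. It gives $1/\rho\ge\frac14(\ln d-\ln\ln d)-O(1)$. Theorem 5(b) achieves $1/\rho\le\frac14(\ln d+\ln\ln d)+O(1)$ for every $N$.

## IV. GENERAL NETWORKS

We use the network model of [1]. There are finitely many links $j$, with costs $C_j$. A path is a nonempty set of links. Each user $n$ has a finite nonempty set $P_n$ of paths, and we treat paths of different users as distinct. Links that lie on no path are discarded.

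User $n$ chooses a rate $y_r\ge0$ for each $r\in P_n$. Her rate on link $j$ is
$$x_{jn}=\sum_{r\in P_n:\,j\in r}y_r.$$
Let $N_j$ be the number of users who have a path through link $j$, and let $x_j$ be the vector of their rates on it. The link posts the price $\mu_j(x_j)$, where $\mu_j$ is a price rule for $N_j$ users. The payoff of user $n$ is
$$Q_n(y)=U_n\Big(\sum_{r\in P_n}y_r\Big)-\sum_{r\in P_n}y_r\sum_{j\in r}\mu_j(x_j),$$
and the aggregate surplus is
$$\sum_nU_n\Big(\sum_{r\in P_n}y_r\Big)-\sum_jC_j\Big(\sum_nx_{jn}\Big).$$

User $n$'s payment equals $\sum_jx_{jn}\mu_j(x_j)$, so her payoff is concave and differentiable in her own rates. Write $m_{jn}$ for her marginal payment at link $j$. Her optimality condition on path $r$ compares $U_n'$ with the single number $\sum_{j\in r}m_{jn}$. As in [1], therefore, she needs only sums along paths, and each link uses only local information.

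*Proposition 8:* Suppose that Assumption 1 holds, that each $C_j$ satisfies Assumption 2, and that each $\mu_j$ covers costs. Then the network game has a Nash equilibrium.

*Proof:* If user $n$'s largest path rate is $Y$, her payoff is at most $U_n(|P_n|Y)-\min_jC_j(Y)$. This tends to $-\infty$ as $Y\to\infty$. We may therefore restrict strategies to a box and apply Rosen's theorem, as in Proposition 1. $\square$

*Theorem 9:* Suppose that Assumption 1 holds and that each $C_j$ satisfies Assumption 2. If each $\mu_j$ guarantees $\rho$ on a single link, then every Nash equilibrium of the network game attains at least $\rho$ times the maximal surplus.

In particular, there are price rules that cover costs, admit a Nash equilibrium, and guarantee the following fractions:

(a) $5/6$, if every marginal cost is affine;

(b) $1/(\frac14\ln\max_jN_j+3)$, with no further assumption on the costs;

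(c) the fraction in Theorem 5(b), if every marginal cost is a polynomial with nonnegative coefficients and degree at most $d$, where $d\ge2$.

*Proof:* Fix an equilibrium $y$, and evaluate $m_{jn}$, $M_j$, and $V_j$ there. For other rates $y'$, with link rates $x'_{jn}$, consider
$$U_n\Big(\sum_{r\in P_n}y'_r\Big)-\sum_jm_{jn}x'_{jn}.$$
This is a concave function of user $n$'s rates. At her equilibrium rates it has the same gradient as her payoff, so those rates maximize it. Its maximum $S_n$ is at least $U_n(0)\ge0$.

The surplus of any $y'$ is consequently at most
$$\sum_nS_n+\sum_j\Big[\sum_nm_{jn}x'_{jn}-C_j\Big(\sum_nx'_{jn}\Big)\Big]\le\sum_nS_n+\sum_jC_j^*(M_j).$$
The surplus of $y$ equals $\sum_nS_n+\sum_jV_j$. Lemma 2 gives $V_j\ge\rho\,C_j^*(M_j)$ at each link, which proves the first assertion. The remaining assertions follow from Theorems 3 and 5 and Proposition 8. $\square$

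Since a single link is a network, the limits in Theorems 4 and 7 also apply to guarantees over all networks.

## V. CONCLUSION

A common unit price performs substantially better when it responds to the distribution of traffic as well as its volume. For affine marginal costs, the worst-case efficiency loss falls from 1/3 to 1/6 on every network. For the general convex costs of Assumption 2, the optimal ratio of maximal to equilibrium surplus, among the price rules considered here, is $\frac14\ln N$ to within an additive 3.

The optimal guarantee for affine marginal costs remains undetermined between $5/6$ and $(23+\sqrt{17})/32$. It would also be useful to know whether the logarithmic guarantee can be obtained from a few traffic statistics per link, as the affine guarantee is.
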